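# SIMULTANEOUS PATTERN RECOVERY BY SLOPE

Claude

*Autonomous unpublished manuscript*

Bogdan et al. described the recovery of one given pattern by SLOPE through an irrepresentability condition, which depends on that unknown pattern. We characterize the recovery of all patterns at once, for any design, sample size and realization of the noise. For a design of full column rank, the more than $2^pp!$ irrepresentability conditions reduce to at most $p^3$ explicit inequalities, which are linear in the weights. For any standardized design, including $p>n$, we compute in polynomial time, up to an absolute additive constant, the largest $s$ such that some weights recover every $s$-sparse pattern. Arithmetic weights attain this value up to the same additive error. For $p\ge 2n$ it never exceeds $(np/(p-n))^{1/4}+O(1)$, and equiangular tight frames attain this bound. We also give necessary and sufficient conditions for the weak and strong consistency of all patterns under arbitrary sequences of weights.

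*MSC2020 subject classifications:* Primary 62J05; secondary 62J07.

*Keywords and phrases:* SLOPE, OSCAR, pattern recovery, irrepresentability condition, coherence.

## 1. Introduction.

A penalized estimator reduces the dimension of a regression problem by selecting a low-dimensional structure for the coefficients. Consider the model

$$Y=X\beta+\varepsilon,\qquad X\in\mathbb R^{n\times p},\ \beta\in\mathbb R^p,\tag{1.1}$$

and the SLOPE estimator [2], which minimizes

$$\tfrac12\|Y-Xb\|_2^2+\alpha J_\Lambda(b),\qquad J_\Lambda(b)=\sum_{i=1}^p\lambda_i|b|_{(i)}.\tag{1.2}$$

Here $|b|_{(1)}\ge\dots\ge|b|_{(p)}$, the weights satisfy $\lambda_1>\dots>\lambda_p>0$, and $\alpha>0$ is a scale. Arithmetic weights give OSCAR [3]. The structure selected by SLOPE is the *pattern* [13]: the signs of the coefficients, their clusters of equal absolute value, and the order of these clusters.

Bogdan et al. [1] attach an irrepresentability (IR) condition to each pattern $M$. If its open version holds, strong signals with pattern $M$ are recovered with probability tending to one. If its closed version fails, the probability is at most $1/2$. Graczyk et al. [9] extend the latter bound to the whole solution path and to polyhedral gauges. Hejný et al. [10] find the limiting probability of recovery for fixed $p$ and penalties of order $\sqrt n$, and show that the open condition is exact in that regime. Partly smooth penalties are treated in [17]. For precision matrices, [8] gives high-dimensional sufficient conditions and selects SLOPE weights by maximizing a stability threshold.

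These IR conditions involve the pattern that one is trying to estimate. To know in advance that SLOPE is consistent, one needs them for every candidate pattern, with the same weights. They all hold for orthogonal designs [10, 14]. For LASSO, the corresponding question leads to the exact recovery condition of Tropp [16] and to diagonal dominance of the inverse Gram matrix [4, 5, 12]. To our knowledge, no such characterization was available for SLOPE.

In this article we obtain the simultaneous, finite-sample form of the main result of [1]. Theorem 4 reduces the dual norm conditions of all patterns supported in a set $T$ to explicit linear inequalities. Theorem 6 deduces a necessary and sufficient condition for their recovery, with no undecided boundary case. It also gives the exact threshold for $\alpha$ and an explicit sufficient signal strength.

The characterization can be optimized over weights and designs. Theorem 7 determines the largest recoverable sparsity of every standardized design up to an additive constant. Theorem 8 shows that, for $p\ge2n$, recovering all $s$-sparse patterns requires order $s^4$ observations, and gives the sharp constant. Theorem 9 replaces the sufficient condition for strong consistency in [1] by an exact criterion for all patterns. Theorem 10 locates the threshold for standardized Gaussian designs at $n=s^4\log(p/s)$.

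Our negative results concern the estimator (1.2), where $\Lambda$ may depend on $X$ and $\alpha$ may depend on all the data. They do not apply to the thresholded and two-step procedures of [9, 10].

## 2. Preliminaries and basic notions.

We say that SLOPE *recovers the pattern of* $\beta$ if (1.2) has a unique minimizer and this minimizer has the same pattern as $\beta$.

### 2.1. *Patterns and subdifferentials.*

We follow the notation of [1]. The pattern of $b$ is given by $\mathrm{patt}(b)_i=\mathrm{sign}(b_i)\,\mathrm{rank}(|b_i|)$, where the distinct nonzero absolute values are ranked increasingly. Let $M$ be a pattern with nonzero clusters $Q_1,\dots,Q_k$, listed from the largest absolute value to the smallest. The $j$th column of $U_M\in\mathbb R^{p\times k}$ is $\sum_{i\in Q_j}\mathrm{sign}(M_i)e_i$, and $\tilde X_M=XU_M$. For $M=0$ these matrices have no columns.

Assign the $|Q_1|$ largest weights to $Q_1$, the next $|Q_2|$ to $Q_2$, and so on. The remaining weights go to the null cluster. The vector $\tilde\Lambda_M\in\mathbb R^k$ lists the total weights of $Q_1,\dots,Q_k$.

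Let $V_\Lambda$ be the set of signed permutations of $\Lambda$. The dual unit ball of $J_\Lambda$ is

$$C_\Lambda=\mathrm{conv}(V_\Lambda)=\{x:\ h'x\le\lambda_1+\dots+\lambda_{\|h\|_1}\text{ for all }0\ne h\in\{-1,0,1\}^p\}.\tag{2.1}$$

We use the following facts from [13] and [1, Propositions 1 and 3].

* If $\mathrm{patt}(b)=M$, the subdifferential of $J_\Lambda$ at $b$ is the face $D_M$ of $C_\Lambda$ on which $x\mapsto b'x$ is maximal. Its affine hull is $A_M=\{x:U_M'x=\tilde\Lambda_M\}$.
* Such a vector $b$ minimizes (1.2) if and only if $X'(Y-Xb)\in\alpha D_M$. All minimizers have the same fit $Xb$.

By the rearrangement inequality, the vertices of $D_M$ are those $v\in V_\Lambda$ which have the signs of $M$ on its support and carry the assigned weights on each cluster.

We write $\Delta(\beta)$ for the smallest distance between distinct elements of $\{0,|\beta_1|,\dots,|\beta_p|\}$, with $\Delta(0)=\infty$.

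### 2.2. *Recovery of a single pattern.*

Suppose that $\ker(\tilde X_M)=\{0\}$. There is a unique $r_M\in\varepsilon+\mathrm{col}(\tilde X_M)$ with $\tilde X_M'r_M=\alpha\tilde\Lambda_M$. If $\tilde P_M$ is the orthogonal projection onto $\mathrm{col}(\tilde X_M)$, then

$$\pi_M:=X'r_M=\alpha z_M+X'(I_n-\tilde P_M)\varepsilon,\qquad z_M=X'\tilde X_M(\tilde X_M'\tilde X_M)^{-1}\tilde\Lambda_M.\tag{2.2}$$

We say that $M$ satisfies the *Open IR condition* if $\ker(\tilde X_M)=\{0\}$ and $z_M\in\mathrm{ri}(D_M)$. This is the condition of [1], together with the injectivity that uniqueness requires.

**PROPOSITION 1.** *Let $M$ be a pattern.*

(i) *Let $\mathrm{patt}(\beta)=M$ and $\ker(\tilde X_M)=\{0\}$. If some minimizer has pattern $M$, then $\pi_M\in\alpha D_M$.*

(ii) *In the same setting, if $\pi_M\in\alpha\,\mathrm{ri}(D_M)$ and $Y-Xb=r_M$ for some $b$ with pattern $M$, then $b$ is the unique minimizer.*

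(iii) *If $M$ does not satisfy the Open IR condition, there is $0\neq w\in\mathbb R^n$ such that, whenever $w'\varepsilon>0$, recovery fails for every $\alpha>0$ and every $\beta$ with pattern $M$.*

Parts (i) and (ii) are essentially [1, Theorem 5]. Part (iii) extends the half-space argument of [1, 9, 18] to the boundary of $D_M$. The proof is in the Appendix.

### 2.3. *Roots, walls and margins.*

Fix $T\subset\{1,\dots,p\}$ with $|T|=s\ge1$, and let $\mathcal M_T$ be the set of patterns whose support is contained in $T$. Put

$$\Lambda^+=(\lambda_1,\dots,\lambda_s)',\qquad\Lambda^-=(\lambda_{s+1},\dots,\lambda_p)'.$$

Vectors in $\mathbb R^T$ are extended by zeros when needed. If $\ker(X_T)=\{0\}$, let $\Theta=(X_T'X_T)^{-1}$ and $P_T=X_T\Theta X_T'$. Conditions involving $T^c$ are void when $s=p$.

The *roots* of $\mathbb R^T$ are the $2s^2$ vectors $\pm e_i$ and $\pm e_i\pm e_j$, $i\ne j$. Let $v\in V_{\Lambda^+}\subset\mathbb R^T$, and define $i_t$ by $|v_{i_t}|=\lambda_t$. The *walls* of $v$ are the roots

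$$a_t=\mathrm{sign}(v_{i_t})e_{i_t}-\mathrm{sign}(v_{i_{t+1}})e_{i_{t+1}}\quad(t<s),\qquad a_s=\mathrm{sign}(v_{i_s})e_{i_s}.$$

For $g\in\mathbb R^T$,

$$\mathrm{patt}(g)=\mathrm{patt}(v)\iff a'g>0\text{ for every wall }a\text{ of }v.\tag{2.3}$$

**DEFINITION 1.** The *inner margin* of a root $a$ of $\mathbb R^T$ is

$$m(a)=\min\{a'\Theta v:\ v\in V_{\Lambda^+},\ a\text{ is a wall of }v\}.$$

The *outer margin* of $0\ne h\in\{-1,0,1\}^{T^c}$ is

$$\bar m(h)=\lambda_{s+1}+\dots+\lambda_{s+\|h\|_1}-J_{\Lambda^+}(\Theta X_T'X_{T^c}h).$$

Clearly $m(-a)=m(a)$. Let $\Lambda^{(t)}$ be $\Lambda^+$ with $\lambda_t$ and $\lambda_{t+1}$ deleted.

**PROPOSITION 2.** *We have*

$$m(e_i)=\lambda_s\Theta_{ii}-J_{(\lambda_1,\dots,\lambda_{s-1})}\big((\Theta_{li})_{l\ne i}\big),\tag{2.4}$$

*and, for $a=e_i\pm e_j$,*

$$m(a)=\min_{1\le t<s}\Big[\frac{\lambda_t-\lambda_{t+1}}2\,a'\Theta a-\frac{\lambda_t+\lambda_{t+1}}2\,|\Theta_{ii}-\Theta_{jj}|-J_{\Lambda^{(t)}}\big(((\Theta a)_l)_{l\ne i,j}\big)\Big].\tag{2.5}$$

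PROOF. The root $e_i$ is a wall of $v$ exactly when $v_i=\lambda_s$. Minimizing over the other coordinates gives (2.4).

The root $a=e_i+\kappa e_j$, $\kappa=\pm1$, is a wall exactly when $(v_i,-\kappa v_j)$ equals $(\lambda_t,\lambda_{t+1})$ or $(-\lambda_{t+1},-\lambda_t)$ for some $t$. In these two cases, the coordinates $i,j$ contribute

$$\tfrac12(\lambda_t-\lambda_{t+1})a'\Theta a\pm\tfrac12(\lambda_t+\lambda_{t+1})(\Theta_{ii}-\Theta_{jj})$$

to $a'\Theta v$. The other coordinates form an arbitrary signed permutation of $\Lambda^{(t)}$. This gives (2.5). □

## 3. Characterization of simultaneous pattern recovery by SLOPE.

The next lemma passes from the vertices of the dual ball to all its faces.

**LEMMA 3.** *Let $g(x)=\Theta x-\xi$, where $\Theta$ is any symmetric positive definite matrix and $\xi$ is any vector. Suppose that $\mathrm{patt}(g(v))=\mathrm{patt}(v)$ for all $v\in V_\Lambda$. Then for every pattern $M$ there is $x\in\mathrm{ri}(D_M)$ with $g(x)\in\mathrm{col}(U_M)$.*

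PROOF. Put $L=\mathrm{col}(U_M)$, so that $L^\perp$ is the direction space of $D_M$. We claim that

$$0\ne h\in L^\perp\ \text{ and }\ x\in\operatorname*{arg\,max}_{y\in D_M}h'y\quad\Longrightarrow\quad h'g(x)>0.\tag{3.1}$$

The point $x$ is a convex combination of maximizing vertices, and $g$ is affine. It is therefore enough to treat a maximizing vertex $v$. Write $u=g(v)$.

On a nonzero cluster $Q$, put $\tilde h_i=\mathrm{sign}(M_i)h_i$. These numbers sum to zero, and $u$ has the signs of $M$ on $Q$. Hence

$$\sum_{i\in Q}h_iu_i=\frac1{|Q|}\sum_{i,j\in Q,\ i<j}(\tilde h_i-\tilde h_j)(|u_i|-|u_j|).$$

Exchanging $|v_i|$ and $|v_j|$ gives another vertex of $D_M$, so $(\tilde h_i-\tilde h_j)(|v_i|-|v_j|)\ge0$. The differences $|u_i|-|u_j|$ and $|v_i|-|v_j|$ have the same nonzero sign. Thus the sum is nonnegative, and it is positive unless $h$ vanishes on $Q$.

If $M_i=0$, changing the sign of $v_i$ gives another vertex of $D_M$. Hence $h_iv_i\ge0$, and $h_iu_i>0$ unless $h_i=0$. Adding all the contributions proves (3.1).

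Now let $x$ minimize $\frac12y'\Theta y-\xi'y$ over $y\in D_M$, and let $h$ be the orthogonal projection of $-g(x)$ onto $L^\perp$. By first-order optimality, $x$ maximizes $h'y$ over $D_M$. Since $h'g(x)=-\|h\|_2^2$, (3.1) forces $h=0$. Thus $g(x)\in L$.

If $x$ were on the relative boundary of $D_M$, some nonzero element of $L^\perp$ would define a linear function maximized at $x$. That element is orthogonal to $g(x)$, which contradicts (3.1). □

**THEOREM 4.** *Let $\ker(X_T)=\{0\}$, $\alpha>0$ and $\varepsilon\in\mathbb R^n$. The following are equivalent.*

(a) *$\pi_M\in\alpha\,\mathrm{ri}(D_M)$ for every $M\in\mathcal M_T$.*

(b) *For every $v\in V_{\Lambda^+}$, the vector $g_v=\Theta(\alpha v-X_T'\varepsilon)$ satisfies*
$$\mathrm{patt}(g_v)=\mathrm{patt}(v)\qquad\text{and}\qquad X_{T^c}'(\varepsilon+X_Tg_v)\in\alpha\,\mathrm{int}(C_{\Lambda^-}).$$

(c) *For every root $a$ of $\mathbb R^T$ and every $0\ne h\in\{-1,0,1\}^{T^c}$,*
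$$a'\Theta X_T'\varepsilon<\alpha\,m(a)\qquad\text{and}\qquad h'X_{T^c}'(I_n-P_T)\varepsilon<\alpha\,\bar m(h).$$

*Moreover, if $\pi_M\in\alpha D_M$ for every $M\in\mathcal M_T$, then* (c) *holds with weak inequalities.*

PROOF. Replacing $\varepsilon$ by $\varepsilon/\alpha$, we may take $\alpha=1$. For $x\in\mathbb R^T$ put

$$g(x)=\Theta(x-X_T'\varepsilon),\qquad r(x)=\varepsilon+X_Tg(x)=(I_n-P_T)\varepsilon+X_T\Theta x.$$

The equivalence of (b) and (c) follows from (2.3), (2.1) and the identity $\max_{v\in V_{\Lambda^+}}v'y=J_{\Lambda^+}(y)$.

The map $r$ is an affine bijection from $\mathbb R^T$ onto $\varepsilon+\mathrm{col}(X_T)$, and $X_T'r(x)=x$. For $M\in\mathcal M_T$, let $F_M$ be the face of $C_{\Lambda^+}$ associated with the restriction of $M$ to $T$. By the definition of $r_M$,

$$r(x)=r_M\iff x\in\mathrm{aff}(F_M)\ \text{ and }\ g(x)\in\mathrm{col}(U_M).\tag{3.2}$$

*Necessity of* (b). Assume (a) and fix $v\in V_{\Lambda^+}$. For $M=\mathrm{patt}(v)$ we have $r_M=r(v)$ and $D_M=\{v\}\times C_{\Lambda^-}$. This gives the second condition in (b).

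Let $a=a_t$ be a wall of $v$. Obtain $M$ from $\mathrm{patt}(v)$ by merging $i_t$ and $i_{t+1}$ into one cluster if $t<s$, and by setting coordinate $i_s$ to zero if $t=s$. Within $\mathbb R^T$ we have $\mathrm{col}(U_M)=a^\perp$ and $\mathrm{aff}(F_M)=v+\mathbb Ra$. By (3.2), there is $\tau\in\mathbb R$ with $r_M=r(v-\tau a)$ and $a'g(v-\tau a)=0$. Therefore

$$a'g(v)=\tau\,a'\Theta a.$$

The linear function $y\mapsto\mathrm{sign}(v_{i_t})y_{i_t}$ is nonconstant on $D_M$, and its maximum there is $\lambda_t$. At $\pi_M$ it equals $\lambda_t-\tau$. Hence (a) gives $\tau>0$, and (2.3) yields the first condition in (b).

If only $\pi_M\in D_M$ is assumed for all $M$, the same argument gives $\tau\ge0$ and $X_{T^c}'r(v)\in C_{\Lambda^-}$. This proves the last assertion.

*Sufficiency of* (b). Let $M\in\mathcal M_T$. Lemma 3, applied in $\mathbb R^T$, gives $x\in\mathrm{ri}(F_M)$ with $g(x)\in\mathrm{col}(U_M)$. Then $r_M=r(x)$ by (3.2). Since $x$ is a convex combination of elements of $V_{\Lambda^+}$ and $r$ is affine,

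$$\pi_M=\big(x,\ X_{T^c}'r(x)\big)\in\mathrm{ri}(F_M)\times\mathrm{int}(C_{\Lambda^-}).$$

Every vertex of $F_M\times C_{\Lambda^-}$ is a vertex of $D_M$. Both polytopes have dimension $p-k$, where $k$ is the number of nonzero clusters of $M$. Thus $\pi_M\in\mathrm{ri}(D_M)$. □

**DEFINITION 2.** The pair $(X,\Lambda)$ satisfies the *Simultaneous IR condition on* $T$ if $\ker(X_T)=\{0\}$ and all inner and outer margins are positive.

**COROLLARY 5.** *The Simultaneous IR condition holds on $T$ if and only if every $M\in\mathcal M_T$ satisfies the Open IR condition. For $T=\{1,\dots,p\}$ and $\ker(X)=\{0\}$, it is a system of at most $p^3$ strict linear inequalities in $\Lambda$. In particular, a linear program of polynomial size decides whether suitable weights exist.*

PROOF. The Open IR condition for a pattern in $\mathcal M_T$ with $s$ nonzero clusters implies $\ker(X_T)=\{0\}$. The equivalence is then Theorem 4 with $\varepsilon=0$. The expression in (2.4) and each bracket in (2.5) are linear in $\Lambda$, and there are $p+p(p-1)^2$ of them. □

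**REMARK 3.** For equal weights, positivity of (2.4) becomes strict diagonal dominance of $\Theta$. Duan et al. [4] showed that this is equivalent to the positive cone condition of [5]. Positivity of the margins $\bar m(e_j)$ becomes the condition of [16]. The margins (2.5) have no counterpart for LASSO, and they cause the fourth-root law below.

Geometrically, for $T=\{1,\dots,p\}$, Corollary 5 decides when $C_\Lambda$ is perfectly centered (see [7]) for the inner product given by $\Theta$.

## 4. Pattern recovery for fixed $n$.

### 4.1. *Necessary and sufficient condition.*

Under the Simultaneous IR condition on $T$, define

$$N_T(\varepsilon)=\max\Big\{\max_a\frac{a'\Theta X_T'\varepsilon}{m(a)},\ \max_h\frac{h'X_{T^c}'(I_n-P_T)\varepsilon}{\bar m(h)}\Big\},\qquad\Gamma_T=2\max_aJ_{\Lambda^+}(\Theta a),$$

with $a$ and $h$ as in Theorem 4(c). Note that $N_T(\varepsilon)\ge0$.

**THEOREM 6.** *Let $X$, $\Lambda$ and $T$ be arbitrary.*

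(i) *Suppose that the Simultaneous IR condition holds on $T$, and let $\varepsilon\in\mathbb R^n$.*

* *If $\alpha>N_T(\varepsilon)$, SLOPE recovers the pattern of every $\beta$ supported in $T$ with $\Delta(\beta)\ge\alpha\Gamma_T$.*
* *If $0<\alpha<N_T(\varepsilon)$, there is $M\in\mathcal M_T$ such that recovery fails for every $\beta$ with pattern $M$.*

(ii) *Suppose that the condition fails, and let $\varepsilon$ have a symmetric density. Then there is $M\in\mathcal M_T$ such that, for every $\beta$ with pattern $M$,*
$$\mathbb P(\text{SLOPE recovers the pattern of }\beta\text{ for some }\alpha>0)\le1/2.$$

PROOF. (i) Let $\alpha>N_T(\varepsilon)$ and $M=\mathrm{patt}(\beta)$. Theorem 4 gives $\pi_M\in\alpha\,\mathrm{ri}(D_M)$. Its proof shows that $r_M=\varepsilon+X_Tg$, where

$$g=\Theta(\alpha x-X_T'\varepsilon)\in\mathrm{col}(U_M)\quad\text{for some }x\in C_{\Lambda^+}.$$

For every root $a$ we have $m(a)\le J_{\Lambda^+}(\Theta a)$, and so

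$$|a'g|<\alpha J_{\Lambda^+}(\Theta a)+\alpha\,m(a)\le\alpha\Gamma_T\le\Delta(\beta).$$

Thus $b=\beta-g$ lies in $\mathrm{col}(U_M)$ and has the same signs and the same order of clusters as $\beta$. Since $Y-Xb=r_M$, Proposition 1(ii) applies.

If $\alpha<N_T(\varepsilon)$, the last assertion of Theorem 4 gives an $M$ with $\pi_M\notin\alpha D_M$. Now use Proposition 1(i).

(ii) Combine Corollary 5 with Proposition 1(iii), noting that $\mathbb P(w'\varepsilon>0)=1/2$. □

### 4.2. *The largest recoverable sparsity.*

From now on the columns of $X$ are nonzero.

**DEFINITION 4.** Let $s^*(X)$ be the largest $s$ for which a single $\Lambda$ satisfies the Simultaneous IR condition on every $T$ of size $s$. Put $s^*(X)=0$ if there is no such $s$.

By Corollary 5 the condition passes to subsets of $T$. Theorem 6 therefore gives $s^*(X)$ the following meaning. For $s\le s^*(X)$, one choice of weights recovers all sufficiently strong $s$-sparse signals. For $s^*(X)<s\le p$, every choice of weights leaves an $s$-sparse pattern that is missed with probability at least $1/2$, at any signal strength.

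The definition involves all weights and all supports. We compare $s^*(X)$ with a quantity that is easy to compute. Let $R_{ij}=X_i'X_j/(\|X_i\|_2\|X_j\|_2)$. For a root $a$ of $\mathbb R^p$, let $y_a$ be the vector $Ra$ with the coordinates in the support of $a$ set to zero. For integers $k\ge0$, define

$$\|y\|_{[k]}=\sum_l(k+1-l)_+|y|_{(l)},\qquad\Omega_k(X)=\max_a\|y_a\|_{[k]},$$

$$s^\circ(X)=\max\{0\le k\le p:\ \Omega_k(X)<1\}.$$

The number $\Omega_k$ is a weighted, two-column version of the cumulative coherence used in [16]. Given $R$, one finds $s^\circ(X)$ in $O(p^3\log p)$ operations by sorting the vectors $y_a$.

**THEOREM 7.** (i) *There is an absolute constant $K$ such that $s^*(X)\le s^\circ(X)+K$ for every design $X$.*

(ii) *Suppose that the columns of $X$ have unit norm, $1\le s\le p$ and $\Omega_{s+1}(X)\le\omega<1$. Choose*

$$\lambda_i=s+1-i\quad(i\le s),\qquad1>\lambda_{s+1}>\dots>\lambda_p\ge\frac{1+\omega}2.\tag{4.1}$$

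*Then the Simultaneous IR condition holds on every $T$ of size $s$, and*

$$N_T(\varepsilon)\le\frac{2\|X'\varepsilon\|_\infty}{1-\omega},\qquad\Gamma_T\le4(s+1).$$

*Consequently, for all $n$ and $p$, every design with columns of unit norm satisfies*

$$s^\circ(X)-1\le s^*(X)\le s^\circ(X)+K.$$

Part (i) is proved in the Appendix.

PROOF OF (ii). We have $\sum_{l\in T\setminus\{i\}}|R_{li}|\le\omega<1$ for $i\in T$, so $X_T'X_T$ is invertible. We check condition (b) of Theorem 4 when $\alpha=1$ and $\nu:=\|X'\varepsilon\|_\infty<(1-\omega)/2$.

Fix $v\in V_{\Lambda^+}$, and put $g=g_v$ and $d=\|g-v\|_\infty$. For $l\le s$,

$$|g|_{(l)}\le s+1-l+d\le\max(1,d)(s+2-l).$$

Hence $|y_a'g|\le\max(1,d)\,\omega$ for every root $a$ of $\mathbb R^p$. The equation $R_{TT}g=v-X_T'\varepsilon$ then gives $d\le\max(1,d)\,\omega+\nu$. This forces $d<1$. Thus $g$ has the signs of $v$, and $|y_a'g|\le\omega$ for all roots $a$.

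Let $a$ be a wall of $v$ with support $\{i,j\}$. Then $a'v=1$ and $Ra=(1+a_ia_jR_{ij})a+y_a$. Therefore

$$(1+a_ia_jR_{ij})\,a'g=a'v-a'X'\varepsilon-y_a'g\ge1-2\nu-\omega>0.$$

Since $|R_{ij}|\le1$, we get $a'g>0$. So $\mathrm{patt}(g)=\mathrm{patt}(v)$. For $j\notin T$,

$$|X_j'(\varepsilon+X_Tg)|\le\nu+\omega<\lambda_p,$$

which gives the second condition in (b).

Taking $\varepsilon=0$ proves the Simultaneous IR condition, and homogeneity gives the bound on $N_T$. For $\varepsilon=0$ we have also shown that $\|\Theta v\|_\infty\le s+1$. Hence $J_{\Lambda^+}(\Theta a)=\max_va'\Theta v\le2(s+1)$. □

**REMARK 5.** In the setting of (ii), let $\varepsilon\sim\mathrm N(0,\sigma^2I_n)$, $0<\gamma<1$, and

$$\alpha=\frac{2\sigma\sqrt{2\log(2p/\gamma)}}{1-\omega}.$$

Theorem 6 and a union bound for $\|X'\varepsilon\|_\infty$ give one event of probability at least $1-\gamma$ on which SLOPE recovers the pattern of every $s$-sparse $\beta$ with $\Delta(\beta)\ge4(s+1)\alpha$.

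**EXAMPLE 6.** Let $X'X$ have unit diagonal and all other entries equal to $\mu\in(0,1)$. The LASSO irrepresentability condition [20] holds for every sign vector, because $s\mu/(1+(s-1)\mu)<1$. On the other hand, $\Omega_k=\mu k(k+1)$ for $k\le p-2$. Thus $s^*(X)=\min(p,\mu^{-1/2})+O(1)$.

### 4.3. *The number of observations.*

An *equiangular tight frame* is a matrix with columns of unit norm such that $R_{ij}^2=(p-n)/(n(p-1))$ for all $i\ne j$. Real ones exist, for instance, when $p=2n$ and $p-1$ is a prime power congruent to $1$ modulo $4$ [15].

**THEOREM 8.** *There is an absolute constant $K'$ such that, for $p\ge2n$, every $X\in\mathbb R^{n\times p}$ satisfies*

$$s^*(X)\le\Big(\frac{np}{p-n}\Big)^{1/4}+K'.$$

*Every equiangular tight frame with $p\ge2n$ satisfies $s^*(X)\ge(np/(p-n))^{1/4}-4$.*

PROOF. Put $w=(np/(p-n))^{1/4}$, so that $1\le w^4\le p$. Let $k=s^\circ(X)$. By Theorem 7(i) it suffices to show that $k\le w+O(1)$, and we may assume $k\ge2$. For each root $a$, the bound $\|y_a\|_{[k]}<1$ and Chebyshev's sum inequality give

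$$\sum_{l\le k}|y_a|_{(l)}<\frac2k,\qquad|y_a|_{(k)}<\frac2{k^2}.\tag{4.2}$$

Join distinct indices $i,l$ by an edge if $|R_{il}|>k^{-2}$. If $l$ is a common neighbour of distinct $i,j$, then $|(y_a)_l|>2k^{-2}$ for $a=e_i+e_j$ or for $a=e_i-e_j$. By (4.2), two indices have fewer than $2k$ common neighbours. Counting paths of length two as in [11], we see that the degrees satisfy $\sum_ld_l(d_l-1)\le2kp^2$. The mean degree therefore satisfies $\bar d\le1+\sqrt{2kp}$.

Consider the squared off-diagonal entries in row $i$ of $R$. By (4.2) with $a=e_i$, the $k$ largest sum to at most $4k^{-2}$. Each remaining entry is at most $4k^{-4}$ for a neighbour of $i$, and at most $k^{-4}$ otherwise. The trace argument of Welch [19] now gives

$$\frac{p^2}n\le\mathrm{tr}(R^2)\le p\Big(1+\frac4{k^2}+\frac{4\bar d+p}{k^4}\Big).$$

Rearranging,

$$k^4\le w^4\Big(1+\frac{4k^2}p+\frac{4\bar d}p\Big).\tag{4.3}$$

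Since $\bar d\le p$ and $w^4\le p$, we first obtain $k^4\le5w^4+4k^2$, so $k=O(w)$. Then $k^2/p=O(w^{-2})$ and $\bar d/p=O(w^{-3/2})$. Substituting in (4.3) yields $k\le w+O(1)$.

For the second assertion, suppose that the columns have unit norm and $|R_{ij}|\le\mu$ for $i\neq j$. Then $\Omega_k\le\mu k(k+1)$ for every $k$, and Theorem 7(ii) gives

$$s^*(X)\ge\min(p,\ \mu^{-1/2}-3).\tag{4.4}$$

For an equiangular tight frame, $\mu^{-1/2}=w(1-1/p)^{1/4}\ge w-1$. □

**REMARK 7.** If $p/n\to\infty$ and $p\le n^{3/2}/2$, then $\max_Xs^*(X)=(1+o(1))n^{1/4}$, with no arithmetic restriction on $n$ or $p$.

The upper bound is Theorem 8. For the lower bound we use a variant of the construction in [6]. By Paley's construction and the prime number theorem in arithmetic progressions, there are a prime $q$ and a Hadamard order $h$ with $h\le q\le\sqrt n$ and $h/\sqrt n\to1$. Choose $h$ points on each nonvertical line of $\mathbb F_q^2$, and place on them the $h$ normalized rows of a Hadamard matrix. This gives $q^2h$ unit vectors in $\mathbb R^{q^2}\subset\mathbb R^n$, and $q^2h\ge p$ for large $n$. Two lines share at most one point, so (4.4) applies with $\mu=1/h$.

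## 5. Asymptotic pattern recovery.

### 5.1. *Fixed number of predictors.*

Let $p$ be fixed. Let $X_n$ be deterministic and of full column rank, with $n^{-1}X_n'X_n\to C$ positive definite, and let $\varepsilon_n\sim\mathrm N(0,\sigma^2I_n)$. We take $\alpha=1$ and allow any deterministic sequence of weights $\Lambda_n=(\lambda_1^{(n)},\dots,\lambda_p^{(n)})'$. Denote the estimator by $\hat\beta_n$.

Let $\Theta_n$ and $m_n$ correspond to $T=\{1,\dots,p\}$, and put

$$\zeta_n=\min_a\frac{m_n(a)}{\sigma\sqrt{a'\Theta_na}}.$$

We write $\Phi$ for the standard normal distribution function.

**THEOREM 9.** (i) *We have $\mathrm{patt}(\hat\beta_n)\to\mathrm{patt}(\beta)$ in probability for every $\beta\in\mathbb R^p$ if and only if $\lambda_1^{(n)}/n\to0$ and $\zeta_n\to\infty$.*

(ii) *If $\lambda_1^{(n)}/n\to0$ and $\sum_n\Phi(-\zeta_n)<\infty$, the convergence is almost sure for every $\beta$. If the vectors $\varepsilon_n$ are independent, these two conditions are also necessary.*

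PROOF. Let $q_n(\beta)$ be the probability that recovery fails. For each root, $a'\Theta_nX_n'\varepsilon_n\sim\mathrm N(0,\sigma^2a'\Theta_na)$. For the root attaining $\zeta_n$, this variable exceeds $m_n(a)$ with probability $\Phi(-\zeta_n)$. On that event, Theorem 4 and Proposition 1(i) show that recovery fails for at least one of the finitely many signals $\beta=M$, where $M$ is a pattern. Hence

$$\Phi(-\zeta_n)\le\sum_Mq_n(M).\tag{5.1}$$

Suppose that $\lambda_1^{(n)}/n\to0$ and that $\zeta_n>0$ eventually. Then $\Gamma_T\to0$, and Theorem 6(i) gives, for each $\beta$ and all large $n$,

$$q_n(\beta)\le2p^2\,\Phi(-\zeta_n).\tag{5.2}$$

Finally, suppose that $\lambda_1^{(n)}\ge cn$ along a subsequence, with $c>0$. Take $\beta\ne0$ with $\|C\beta\|_1<c$. Along this subsequence, $\|X_n'Y_n\|_1<\lambda_1^{(n)}$ with probability tending to one. On that event $X_n'Y_n\in C_{\Lambda_n}$, so $\hat\beta_n=0$. Thus $\lambda_1^{(n)}/n\to0$ is necessary.

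Both statements now follow from (5.1), (5.2) and the two Borel–Cantelli lemmas. □

**REMARK 8.** Let $\Lambda_n=\alpha_n\Lambda$, and suppose that the margins $m(a)$ computed from $\Theta=C^{-1}$ and $\Lambda$ are positive. Put $\zeta=\min_am(a)/\sqrt{a'C^{-1}a}$. Then $\zeta_n\sim\zeta\alpha_n/(\sigma\sqrt n)$.

For $\alpha_n=c\sqrt{n\log n}$, all patterns are therefore recovered almost surely for large $n$ if $c>\sqrt2\,\sigma/\zeta$. With independent errors this fails if $c<\sqrt2\,\sigma/\zeta$. In comparison, [1, Theorem 19] assumes $\alpha_n/\sqrt{n\log n}\to\infty$. In the present setting, the asymptotic failure described in [1, Remark 15] can occur only for $c\le\sqrt2\,\sigma/\zeta$.

### 5.2. *Growing number of predictors.*

**THEOREM 10.** *Let $X_l=Z_l/\|Z_l\|_2$, where $Z_1,\dots,Z_p$ are independent $\mathrm N(0,I_n)$ vectors. Suppose that*

$$s\to\infty,\qquad p/s\to\infty,\qquad\frac n{s^4\log(p/s)}\to c\in(0,\infty).$$

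*Then $\mathbb P(s^*(X)\ge s)$ tends to $1$ if $c>1$, and to $0$ if $c<1$. For $c>1$ one may use the weights* (4.1) *with any fixed $\omega\in(c^{-1/2},1)$.*

The proof is in the Appendix.

## APPENDIX A: PROOFS

### A.1. Proofs from Section 2.

PROOF OF PROPOSITION 1. (i) Let $b$ be a minimizer with pattern $M$. Then $Y-Xb\in\varepsilon+\mathrm{col}(\tilde X_M)$ and $X'(Y-Xb)\in\alpha D_M\subset\alpha A_M$. Hence $Y-Xb=r_M$, which proves the claim.

(ii) The vector $b$ satisfies the optimality condition. Any minimizer $\bar b$ has the same fit, so $\pi_M/\alpha$ is a subgradient of $J_\Lambda$ at $\bar b$. The function $x\mapsto\bar b'x$ thus attains its maximum over $C_\Lambda$ at a point of $\mathrm{ri}(D_M)$, and so it is constant on $D_M$. This gives $\bar b\in\mathrm{col}(U_M)$. Since $\tilde X_M$ is injective, $\bar b=b$.

(iii) Suppose first that there is a vector $d$ with

$$0\ne d\in\ker(X),\qquad\max_{x\in D_M}d'x\le0.\tag{A.1}$$

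Since $J_\Lambda$ is polyhedral, for $b$ with pattern $M$ and small $t>0$,

$$J_\Lambda(b+td)=J_\Lambda(b)+t\max_{x\in D_M}d'x\le J_\Lambda(b).$$

Thus $b$ is never the unique minimizer, and any $w\ne0$ will do.

If $\ker(\tilde X_M)\ne\{0\}$, take $0\ne d\in\ker(X)\cap\mathrm{col}(U_M)$. The function $d'x$ is constant on $D_M$, so $d$ or $-d$ satisfies (A.1).

Otherwise $z_M\in A_M\setminus\mathrm{ri}(D_M)$. By separation within $A_M$, there is $0\ne h\in\mathrm{col}(U_M)^\perp$ with $h'x\le h'z_M$ for all $x\in D_M$. Put $w=(I_n-\tilde P_M)Xh$. By (i) and (2.2), recovery implies $w'\varepsilon\le0$. This finishes the proof if $w\ne0$.

If $w=0$, then $Xh=Xu$ for some $u\in\mathrm{col}(U_M)$, and $d=h-u$ is a nonzero element of $\ker(X)$. We have $d'z_M=0$, because $z_M\in\mathrm{row}(X)$. For $x\in D_M$ it follows that

$$d'x=d'(x-z_M)=h'(x-z_M)\le0.$$

So (A.1) holds again. □

### A.2. Proofs from Section 4.

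PROOF OF THEOREM 7(i). Let $\Lambda$ satisfy the Simultaneous IR condition on all sets of size $s=s^*(X)$. We may assume that $s$ exceeds a large absolute constant. All constants in $O(\cdot)$ below are absolute. For matrices, $\|\cdot\|$ denotes the largest $\ell_1$ norm of a column. We shall prove that

$$\Omega_{s-3}(X)\le1+O(1/s).\tag{A.2}$$

*Step 1: the weights.* Put

$$\delta=\min_{t<s}(\lambda_t-\lambda_{t+1}),\qquad\rho=\min_{t<s}\lambda_t/\lambda_{t+1}>1.$$

For $l\le s$ we have $\lambda_l\ge\delta(s-l)$. Hence, for $t<s$,

$$\lambda_t-\lambda_{t+1}\ge(\rho-1)\lambda_{t+1}\ge(\rho-1)\delta(s-t-1).$$

Summing over $l\le t<s$ gives $\lambda_l\ge(\rho-1)\delta\binom{s-l}2$. Averaging each of the two lower bounds on $\lambda_l$, we get

$$\frac1{s-2}\sum_{l=3}^s\lambda_l\ge\frac\delta\eta,\qquad\text{where }\ \frac1\eta=\max\Big\{\frac{s-3}2,\ \frac{(\rho-1)(s-3)(s-4)}6\Big\}.\tag{A.3}$$

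In particular, however large $\rho$ is,

$$\eta(\rho-1)=O(s^{-2}),\qquad\eta\rho=O(s^{-1}).\tag{A.4}$$

*Step 2: the inverse Gram matrix.* Fix $T$ of size $s$. Multiplying $X$ by a positive number changes neither $R$ nor the signs of the margins. We may thus assume $\min_i\Theta_{ii}=1$.

For distinct $i,j\in T$, choose the sign in $a=e_i\pm e_j$ so that $a'\Theta a\le\Theta_{ii}+\Theta_{jj}$. Positivity of (2.5) gives, for all $t<s$,

$$(\lambda_t+\lambda_{t+1})|\Theta_{ii}-\Theta_{jj}|<(\lambda_t-\lambda_{t+1})(\Theta_{ii}+\Theta_{jj}).$$

Hence $\lambda_{t+1}\Theta_{ii}<\lambda_t\Theta_{jj}$. It follows that $1\le\Theta_{ii}\le\rho$ for all $i\in T$.

Now take either sign in $a=e_i\pm e_j$, and put $u_a=((\Theta a)_l)_{l\in T\setminus\{i,j\}}$. We have

$$\tfrac12a'\Theta a\le\rho+|\Theta_{ij}|\le2\rho.$$

Use (2.5) at an index $t$ attaining $\delta$. Since $\Lambda^{(t)}\ge(\lambda_3,\dots,\lambda_s)'$ coordinatewise,

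$$\sum_{l=1}^{s-2}\lambda_{l+2}|u_a|_{(l)}<\delta(\rho+|\Theta_{ij}|).$$

We bound the left side from below in two ways: by $\lambda_{l+2}\ge\delta(s-2-l)$, and by Chebyshev's sum inequality with (A.3). This gives

$$\|u_a\|_{[s-3]}\le\rho+|\Theta_{ij}|,\qquad\|u_a\|_1\le2\eta\rho.\tag{A.5}$$

Write $\Theta=\Theta_0+B$, where $\Theta_0$ is the diagonal part. Averaging the second bound over the two signs gives $\sum_{l\ne i,j}|\Theta_{li}|\le2\eta\rho$. Using two different indices $j$, we obtain $\|B\|\le4\eta\rho=O(1/s)$. The first bound in (A.5) now yields

$$\|u_a/\rho\|_{[s-3]}\le1+O(1/s).\tag{A.6}$$

*Step 3: the correlation matrix.* Let $H=\Theta_0^{-1/2}B\Theta_0^{-1/2}$. Each entry $H_{li}$ lies between $B_{li}/\rho$ and $B_{li}$. By (A.4),

$$\|H\|=O(s^{-1}),\qquad\|H-B/\rho\|\le(1-1/\rho)\|B\|\le4\eta(\rho-1)=O(s^{-2}).$$

The Neumann series gives, in the norm $\|\cdot\|$,

$$\Theta_0^{1/2}X_T'X_T\Theta_0^{1/2}=(I+H)^{-1}=I-H+O(s^{-2}).$$

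The diagonal entries of this matrix are $1+O(s^{-2})$. Rescaling it symmetrically to unit diagonal produces $R_{TT}$. Hence

$$\|R_{TT}-I+B/\rho\|=O(s^{-2}).\tag{A.7}$$

*Step 4: conclusion.* Let $a=e_i\pm e_j$ be a root of $\mathbb R^p$. Let $T$ consist of $i$, $j$ and the $s-2$ other indices at which $|y_a|$ is largest. By (A.7), the restriction of $y_a$ to $T\setminus\{i,j\}$ differs from $-u_a/\rho$ by $O(s^{-2})$ in $\ell_1$ norm. Since $\|\cdot\|_{[s-3]}\le s\|\cdot\|_1$, (A.6) gives

$$\|y_a\|_{[s-3]}\le1+O(1/s).$$

For $a=e_i$, choose $j\ne i$ with $|R_{ji}|$ smallest. Setting the $j$th coordinate of $y_{e_i}$ to zero does not change $\|y_{e_i}\|_{[s-3]}$. The resulting vector is $\frac12(y_{e_i+e_j}+y_{e_i-e_j})$, so it obeys the same bound. This proves (A.2).

Write (A.2) as $\Omega_{s-3}\le1+K_0/s$, with $K_0$ a positive integer. Comparing the weights of the two norms gives $\Omega_k\le(k/k')\Omega_{k'}$ for $1\le k\le k'$. For $s>K_0+3$ we conclude that

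$$\Omega_{s-3-K_0}\le\Big(1-\frac{K_0}{s-3}\Big)\Big(1+\frac{K_0}s\Big)<1.$$

Thus $s^\circ(X)\ge s-3-K_0$. □

### A.3. Proofs from Section 5.

PROOF OF THEOREM 10. By Theorem 7, it suffices to prove that $\Omega_k(X)\to c^{-1/2}$ in probability whenever $k=s+O(1)$.

We have $\log p=o(n)$. Standard Gaussian tail bounds and a union bound give

$$\max_l\big|\|Z_l\|_2/\sqrt n-1\big|\to0,\qquad\max_{i\ne j}|R_{ij}|\to0$$

in probability. For a root $a$, put $G^a_l=Z_l'Xa/\|Xa\|_2$ for $l$ outside the support of $a$. Conditioning on the columns in that support shows that $G^a$ is a standard Gaussian vector of dimension $p-1$ or $p-2$. Since $(y_a)_l=\|Xa\|_2G^a_l/\|Z_l\|_2$, we have, uniformly in $a$,

$$\|y_a\|_{[k]}=(1+o_{\mathbb P}(1))\frac{\|a\|_2}{\sqrt n}\|G^a\|_{[k]}.\tag{A.8}$$

Put $t=\sqrt{2\log(p/k)}$, so that $t\to\infty$. The sum of the $j$ largest values $|G^a_l|$ is at most $jt+\sum_l(|G_l^a|-t)_+$. Its mean is thus at most $jt+pe^{-t^2/2}=jt+k$. Summing over $j\le k$ gives

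$$\mathbb E\|G^a\|_{[k]}\le tk(k+1)/2+k^2.$$

For fixed $\theta\in(0,1)$, the number of coordinates with $|G^a_l|>\theta t$ is binomial, and its mean divided by $k$ tends to infinity. Hence $|G^a|_{(k)}>\theta t$ with probability tending to one. Together, these bounds give

$$\mathbb E\|G^a\|_{[k]}=(1+o(1))\,tk^2/2.$$

The norm $\|\cdot\|_{[k]}$ is $k^{3/2}$-Lipschitz with respect to the Euclidean norm. By Gaussian concentration and a union bound over the $2p^2$ roots, the largest deviation of $\|G^a\|_{[k]}$ from its mean is $O_{\mathbb P}(k^{3/2}\sqrt{\log p})$. This is $o_{\mathbb P}(tk^2)$, because $\log p=t^2/2+\log k$. Since $\max_a\|a\|_2=\sqrt2$, (A.8) yields

$$\Omega_k(X)=(1+o_{\mathbb P}(1))\,k^2\sqrt{\frac{\log(p/k)}n}\ \longrightarrow\ c^{-1/2}.\qquad\square$$
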